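\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Short Convergence Proof for Meanshift Shape\\ Formation Control With Exact Mass Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meanshift control lets a robot swarm fit a shape described by finitely many sample points.
For fixed sample points and exact mass estimates, Cai et al.\ proved that their controller, which includes saturation and collision avoidance, drives every initial configuration to the critical set of an error metric.
However, their proof rests on a long regularity analysis that prepares the use of LaSalle's invariance principle.
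This paper gives a short elementary proof under the same assumptions.
First, we write each velocity as the pursuit of a bounded virtual target, which confines the swarm to a compact set.
Second, we obtain convergence from two nonincreasing functions, using neither an invariance principle nor any regularity of the collision-avoidance command.
Existence and uniqueness of the trajectory follow separately from one identity for the avoidance gain.
Convergence of all robots to the desired shape is recovered when that shape is convex.
\end{abstract}

\begin{IEEEkeywords}
Robot swarm, meanshift control, shape formation, convergence analysis.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{hape} formation asks a group of robots to arrange themselves into a prescribed figure, with uses ranging from cargo transportation to area exploration \cite{Sun2025}.
One way to avoid assigning a goal to each robot is the meanshift algorithm \cite{Fukunaga1975}, \cite{Cheng1995}, which moves a point toward a weighted average of samples.
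This algorithm has been adapted to shape assembly \cite{Sun2023} and to precise formation \cite{Zhang2024}.
Recently, Cai et al.\ \cite{Cai2026} combined it with a discrete mass distribution.
Their main result \cite[Theorem~3]{Cai2026} states that, with exact mass estimates, the swarm approaches the critical set of a distribution-similarity error metric $F$.
It is related to the work in \cite{Zhao2018}, where gradient control laws are modified to respect motion constraints without losing convergence.

To our knowledge, the original proof is the only one available for this theorem.
Two difficulties account for most of its length.

The first difficulty is to bound the trajectory.
Decrease of $F$ is insufficient, since $F$ stays bounded when one robot leaves for infinity and the others remain in place.
In \cite{Cai2026}, the bound comes from estimating the radial velocity through an orthogonal projection and similar triangles.

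The second difficulty is the collision-avoidance gain, which is defined piecewise and has a denominator that can approach zero.
To apply LaSalle's invariance principle, the proof in \cite{Cai2026} shows that this gain is locally Lipschitz.
That step takes eight cases and a measure-zero lemma based on differential topology.

This paper proves the full theorem without these constructions.
Under the same assumptions of fixed sample points and exact mass estimates, its contributions are the following.

1)~We absorb the avoidance command into the meanshift target.
Each robot then moves toward a point of a fixed ball.
This gives both boundedness and a positive lower bound on the saturation factor.

2)~We remove the regularity analysis from the convergence argument.
Both $F$ and $F+c\|\nabla F\|^3$ are nonincreasing along the trajectory for a small constant $c>0$, which forces $\nabla F\to0$.
Only two inequalities on the avoidance command are used.

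3)~We express the avoidance gain by a single formula whose denominator is bounded away from zero.
Local Lipschitz continuity, now needed only for existence and uniqueness, can be read from this formula.

Several ingredients are borrowed.
The use of $F$ as a Lyapunov function, its gradient relation with the meanshift command, the two inequalities on the avoidance command, and the computation of $\dot F$ come from \cite{Cai2026}, as does the observation that attraction dominates repulsion far from the shape.
All are derived again here.
Differentiating a power of a signal is a known device for variants of Barb\u{a}lat's lemma \cite{Barbalat1959}; see Tao \cite{Tao1997} and Farkas and Wegner \cite{Farkas2016}.
The formula for the gain uses the standard representation of a quadratic-over-linear function as a maximum of linear functions; see \cite[Ch.~3]{Boyd2004} for background.

Section~\ref{Sec_problem} fixes the model and outlines the argument, and Section~\ref{Sec_distribution} treats the error metric.
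Section~\ref{Sec_control} states the controller and proves convergence.
Section~\ref{Sec_comparison} compares the two proofs, and Section~\ref{Sec_conclusion} gives concluding remarks.

\section{Problem Formulation and Proof Overview}
\label{Sec_problem}

\subsection{Robot Model}

There are $n\ge2$ robots with positions $p_1,\ldots,p_n\in\R^d$ and dynamics $\dot p_i=v_i$ for $t\ge t_0$.
The dimension $d\ge1$ is arbitrary.
We stack the positions into $\mathbf p\in\R^{dn}$ and write $\|\cdot\|$ for the Euclidean norm.
Convergence to a set means that the distance to that set tends to zero.

The desired shape $\mathcal S\subseteq\R^d$ contains $m\ge1$ sample points $q_1,\ldots,q_m$, whose convex hull is denoted by $\mathcal C$.
As in the convergence analysis of \cite{Cai2026}, these points are fixed and common to all robots.

\subsection{Proof Overview}

The first step confines all robots to a ball (Lemma~\ref{Lem_bounded}).
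The second step checks that the trajectory exists and is unique (Lemma~\ref{Lem_wellposed}).
The final step shows that the gradient of the error metric tends to zero (Theorem~\ref{Thm_main}).

Beyond calculus, we use only the Picard--Lindel\"of theorem in the following form: if $f:\R^N\to\R^N$ is bounded and locally Lipschitz, then $\dot x=f(x)$ has exactly one solution on $[t_0,\infty)$ for each initial state \cite[Ch.~3]{Khalil2002}.

\section{Mass Distribution and Error Metric}
\label{Sec_distribution}

Following \cite{Cai2026}, sample point $k$ carries the mass
\begin{align*}
P_k=\frac1n\sum_{i=1}^n\omega_{ik},\qquad
\omega_{ik}=e^{-\beta\|p_i-q_k\|^2},
\end{align*}
where $\beta>0$.
With $\mathbf P=[P_1,\ldots,P_m]^\top$, the error metric is
\begin{align}
F(\mathbf p)
&=-\ln\|\mathbf P\|-\frac1m\sum_{k=1}^m\ln\frac{\sqrt m\,P_k}{\|\mathbf P\|}\nonumber\\
&=-\frac1m\sum_{k=1}^m\ln P_k-\frac12\ln m.
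\label{Equ_F}
\end{align}
Each $P_k$ is smooth and takes values in $(0,1]$.
Hence $F$ is smooth and $F\ge-\frac12\ln m$.
Its critical set is
\begin{align*}
\mathcal D=\{\mathbf p\in\R^{dn}:\nabla F(\mathbf p)=0\}.
\end{align*}

To express the gradient, define
\begin{align*}
w_i=\frac1m\sum_{k=1}^m\frac{\omega_{ik}}{nP_k},\qquad
y_i=\frac{\sum_{k=1}^mP_k^{-1}\omega_{ik}\,q_k}{\sum_{k=1}^mP_k^{-1}\omega_{ik}}.
\end{align*}
Then $y_i\in\mathcal C$, and $0<w_i\le1$ because $0<\omega_{ik}\le nP_k$.
Differentiating \eqref{Equ_F} gives
\begin{align}
\nabla_{p_i}F=\frac{2\beta}{m}\sum_{k=1}^m\frac{\omega_{ik}}{nP_k}(p_i-q_k)
=2\beta w_i(p_i-y_i).
\label{Equ_grad}
\end{align}

\section{Convergence of the Meanshift Strategy}
\label{Sec_control}

We begin by recalling the controller of \cite{Cai2026} and recording two inequalities that it satisfies.
We then state the assumptions and prove convergence.

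\subsection{Meanshift Controller}

Let $\sigma_1,\sigma_2,r_{\mathrm{avoid}},v_{\max}>0$ and $0<\varepsilon<1$, and put $\lambda=\sigma_1/m$.
The control law is
\begin{align}
v_i=\sat(v_i^{\mathrm{ms}}+v_i^{\mathrm{cv}}),\quad
\sat(z)=\frac{z}{\max\{1,\|z\|/v_{\max}\}}.
\label{Equ_law}
\end{align}
In particular, $\|v_i\|\le v_{\max}$.

\subsubsection{Meanshift Command}

Writing $\hat P_{k,i}$ for the estimate of $P_k$ held by robot $i$, the first command is
\begin{align*}
v_i^{\mathrm{ms}}=\lambda\,
\frac{\sum_{k=1}^m\hat P_{k,i}^{-1}\omega_{ik}(q_k-p_i)}{\sum_{k=1}^m\hat P_{k,i}^{-1}\omega_{ik}}.
\end{align*}

\subsubsection{Collision-Avoidance Command}

The second command is $v_i^{\mathrm{cv}}=\kappa_{2,i}\tilde v_i^{\mathrm{cv}}$, where
\begin{align}
\tilde v_i^{\mathrm{cv}}=\sigma_2\sum_{j\ne i}
\frac{\max\{r_{\mathrm{avoid}}-\|p_i-p_j\|,0\}}{\|p_i-p_j\|+\varepsilon}(p_i-p_j).
\label{Equ_repulsion}
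\end{align}
This equals the sum over nearby neighbors used in \cite{Cai2026}, where the sensing range exceeds $r_{\mathrm{avoid}}$.
With
\begin{align*}
a_i=\|v_i^{\mathrm{ms}}\|^2,\quad
h_i=(v_i^{\mathrm{ms}})^\top\tilde v_i^{\mathrm{cv}},\quad
\varphi_i=\min\{a_i/\varepsilon,1\},
\end{align*}
the gain is
\begin{align}
\kappa_{2,i}=
\begin{cases}
\varphi_i, & h_i\ge0,\\
\varphi_i\min\{-(1-\varepsilon)a_i/h_i,\,1\}, & h_i<0.
\end{cases}
\label{Equ_gain}
\end{align}

Both branches of \eqref{Equ_gain} give $0\le\kappa_{2,i}\le1$ and $\kappa_{2,i}h_i\ge-(1-\varepsilon)a_i$.
Also, each summand in \eqref{Equ_repulsion} has norm at most $r_{\mathrm{avoid}}$.
With $B=\sigma_2(n-1)r_{\mathrm{avoid}}$, it follows that
\begin{align}
\|v_i^{\mathrm{cv}}\|&\le B,\label{Equ_cvbound}\\
(v_i^{\mathrm{ms}})^\top(v_i^{\mathrm{ms}}+v_i^{\mathrm{cv}})&\ge\varepsilon\|v_i^{\mathrm{ms}}\|^2.\label{Equ_conflict}
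\end{align}

\subsection{Convergence Analysis}

The next two assumptions are Assumptions~2 and~3 of \cite{Cai2026}.
The main theorem needs only the first.

\begin{assumption}\label{Asm_exact}
The mass estimates are exact: $\hat P_{k,i}=P_k$ for every $i$ and $k$.
\end{assumption}

\begin{assumption}\label{Asm_convex}
The set $\mathcal S$ is convex.
\end{assumption}

Under Assumption~\ref{Asm_exact}, equation \eqref{Equ_grad} yields
\begin{align}
\begin{split}
v_i^{\mathrm{ms}}&=\lambda(y_i-p_i)=-\kappa_{1,i}\nabla_{p_i}F,\\
\kappa_{1,i}&=\frac{\lambda}{2\beta w_i}\ge\frac{\lambda}{2\beta}.
\end{split}
\label{Equ_ms}
\end{align}
Introduce the \emph{virtual target} $z_i=y_i+v_i^{\mathrm{cv}}/\lambda$.
The control law then reads
\begin{align}
v_i=\Gamma_i(v_i^{\mathrm{ms}}+v_i^{\mathrm{cv}})=\lambda\Gamma_i(z_i-p_i),
\label{Equ_pursuit}
\end{align}
where $\Gamma_i=1/\max\{1,\lambda\|z_i-p_i\|/v_{\max}\}$ is the saturation factor.
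Thus robot $i$ always heads toward a point within distance $B/\lambda$ of $\mathcal C$, which leads to the first lemma.

\begin{lemma}\label{Lem_bounded}
Under Assumption~\ref{Asm_exact}, for each trajectory of \eqref{Equ_law} there are constants $M$ and $\Gamma_0>0$ such that $\|p_i\|\le M$ and $\Gamma_i\ge\Gamma_0$ for all $i$ and all $t\ge t_0$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

The second lemma serves only to supply the trajectory.

\begin{lemma}\label{Lem_wellposed}
Under Assumption~\ref{Asm_exact}, the closed loop under \eqref{Equ_law} has exactly one solution on $[t_0,\infty)$ for each $\mathbf p(t_0)\in\R^{dn}$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We can now prove the main result, which is \cite[Theorem~3]{Cai2026}.

\begin{theorem}\label{Thm_main}
Let Assumption~\ref{Asm_exact} hold.
For every $\mathbf p(t_0)\in\R^{dn}$, the trajectory of \eqref{Equ_law} satisfies $\dist(\mathbf p(t),\mathcal D)\to0$ as $t\to\infty$.
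\end{theorem}

\begin{proof}
Let $g(t)=\nabla F(\mathbf p(t))$.
By \eqref{Equ_conflict}--\eqref{Equ_pursuit} and Lemma~\ref{Lem_bounded},
\begin{align}
\dot F&=-\sum_{i=1}^n\frac{\Gamma_i}{\kappa_{1,i}}
(v_i^{\mathrm{ms}})^\top(v_i^{\mathrm{ms}}+v_i^{\mathrm{cv}})\nonumber\\
&\le-\varepsilon\sum_{i=1}^n\Gamma_i\kappa_{1,i}\|\nabla_{p_i}F\|^2
\le-\mu\|g\|^2,
\label{Equ_descent}
\end{align}
where $\mu=\varepsilon\Gamma_0\lambda/(2\beta)>0$.

Since $F$ is smooth and both $\mathbf p$ and $\dot{\mathbf p}$ are bounded, $\dot g=\nabla^2F(\mathbf p)\dot{\mathbf p}$ satisfies $\|\dot g\|\le L$ for some $L>0$.
Set
\begin{align*}
V=F+\frac{\mu}{3L}\|g\|^3.
\end{align*}
The map $x\mapsto\|x\|^3$ is continuously differentiable with gradient $3\|x\|x$, so
\begin{align*}
\dot V=\dot F+\frac{\mu}{L}\|g\|\,g^\top\dot g
\le-\mu\|g\|^2+\mu\|g\|^2=0.
\end{align*}
Thus $F$ and $V$ are nonincreasing along the trajectory and bounded below, and both converge.
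Their difference converges too, so $\|g(t)\|$ has a limit.
This limit is zero, since otherwise \eqref{Equ_descent} would give $F\to-\infty$.

By continuity of $\nabla F$, every accumulation point of $\mathbf p(t)$ as $t\to\infty$ lies in $\mathcal D$.
As $\mathbf p(t)$ is bounded, $\dist(\mathbf p(t),\mathcal D)\to0$.
\end{proof}

The result for convex shapes \cite[Theorem~4]{Cai2026} follows in the same way as in that paper.

\begin{theorem}\label{Thm_shape}
Under Assumption~\ref{Asm_exact}, the controller \eqref{Equ_law} drives every robot to $\mathcal C$.
If Assumption~\ref{Asm_convex} also holds, every robot converges to $\mathcal S$.
\end{theorem}

\begin{proof}
At a point of $\mathcal D$, equation \eqref{Equ_grad} gives $p_i=y_i\in\mathcal C$ for all $i$.
Hence $\dist(p_i(t),\mathcal C)\le\dist(\mathbf p(t),\mathcal D)\to0$.
If $\mathcal S$ is convex, then $\mathcal C\subseteq\mathcal S$.
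\end{proof}

\section{Comparison With the Original Proof}
\label{Sec_comparison}

The original proof of Theorem~\ref{Thm_main} depends on eight lemmas, namely Lemmas~2--8 and~10 of \cite{Cai2026}.
Lemmas~2 and~3 there correspond to the direct observations on \eqref{Equ_F} and \eqref{Equ_gain} above.
Table~\ref{Table_comparison} shows what replaces the other six.

\begin{table}[ht]
\centering
\caption{Main Steps of the Two Proofs}
\label{Table_comparison}
\begin{tabular}{p{0.18\linewidth}p{0.41\linewidth}p{0.25\linewidth}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{Cai2026}} & \textbf{This paper}\\
\midrule
Boundedness & Projection and similar triangles (Lemma~4) & Virtual target \eqref{Equ_pursuit}\\
\addlinespace
Regularity & Eight cases, preimage theorem, null sets, integration along segments, convex projection (Lemmas~5--7, 10) & Identity \eqref{Equ_identity}, used only for existence and uniqueness\\
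\addlinespace
Limit & LaSalle's principle (Lemma~8) & Monotonicity of $F$ and $V$\\
\bottomrule
\end{tabular}
\end{table}

Since the convergence argument uses no regularity of $v_i^{\mathrm{cv}}$, it also applies to time-varying or discontinuous avoidance rules, provided that a trajectory exists.

\begin{corollary}
Let Assumption~\ref{Asm_exact} hold, and let $\mathbf p:[t_0,\infty)\to\R^{dn}$ be locally absolutely continuous.
Suppose that $\dot p_i=\sat(v_i^{\mathrm{ms}}+v_i^{\mathrm{cv}})$ for all $i$ and almost every $t$, where the $v_i^{\mathrm{cv}}$ are arbitrary signals satisfying \eqref{Equ_cvbound} and \eqref{Equ_conflict} with fixed constants $B,\varepsilon>0$.
Then $\dist(\mathbf p(t),\mathcal D)\to0$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{Lem_bounded} and Theorem~\ref{Thm_main} use no property of $v_i^{\mathrm{cv}}$ other than \eqref{Equ_cvbound} and \eqref{Equ_conflict}.
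Their differential inequalities now hold almost everywhere.
This suffices because $\|p_i\|^2$, $F$, and $V$ are continuously differentiable functions of the Lipschitz curve $\mathbf p$, and hence locally absolutely continuous in $t$.
\end{proof}

\section{Conclusion}
\label{Sec_conclusion}

For fixed sample points and exact mass estimates, we have given an elementary proof that the controller of \cite{Cai2026} drives every initial configuration to the critical set of its error metric.
A virtual target bounds the trajectory, two nonincreasing functions give convergence, and one identity gives existence and uniqueness.
As in the original theorem, the conclusion concerns critical points, which need not be minimizers.
The coupled dynamics of the controller and an inexact mass estimator have not been treated and are a natural next subject.

\appendices
\section{Proof of Lemmas}

\begin{proof}[Proof of Lemma~\ref{Lem_bounded}]
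Take
\begin{align*}
M=\max\Big\{\max_k\|q_k\|+B/\lambda,\ \max_i\|p_i(t_0)\|\Big\}.
\end{align*}
Then $\|z_i\|\le M$ by $y_i\in\mathcal C$ and \eqref{Equ_cvbound}, so \eqref{Equ_pursuit} gives
\begin{align*}
\frac{d}{dt}\|p_i\|^2=2\lambda\Gamma_i\,p_i^\top(z_i-p_i)
\le2\lambda\Gamma_i\|p_i\|(M-\|p_i\|).
\end{align*}
Hence $\|p_i\|$ decreases on any interval on which it exceeds $M$.
It starts at a value at most $M$, so it never exceeds $M$.
Consequently $\|z_i-p_i\|\le2M$, and we may take $\Gamma_0=1/\max\{1,2\lambda M/v_{\max}\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem_wellposed}]
Put $b_i=\max\{a_i,-h_i/(1-\varepsilon)\}$.
We claim that
\begin{align}
\kappa_{2,i}=\frac{\max_{0\le s\le1}\,(2sa_i-s^2b_i)}{\max\{a_i,\varepsilon\}}.
\label{Equ_identity}
\end{align}
If $a_i=0$, then $h_i=b_i=0$ and both sides vanish.
Otherwise $0<a_i\le b_i$, and \eqref{Equ_gain} says that $\kappa_{2,i}=\varphi_ia_i/b_i$, with $\varphi_i=a_i/\max\{a_i,\varepsilon\}$.
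The maximum over $s$ is attained at $s=a_i/b_i$ and equals $a_i^2/b_i$, which proves \eqref{Equ_identity}.

When $(a_i,b_i)$ changes by $(\Delta a,\Delta b)$, each function $2sa_i-s^2b_i$ with $0\le s\le1$ changes by at most $2|\Delta a|+|\Delta b|$, and so does their maximum.
The numerator in \eqref{Equ_identity} is therefore Lipschitz in $(a_i,b_i)$.

Sums, products, compositions, norms, maxima of two functions, and quotients with positive denominators all preserve local Lipschitz continuity.
The command $v_i^{\mathrm{ms}}=\lambda(y_i-p_i)$ is smooth in $\mathbf p$.
Hence \eqref{Equ_repulsion}, \eqref{Equ_identity}, and \eqref{Equ_law} show in turn that $\tilde v_i^{\mathrm{cv}}$, $\kappa_{2,i}$, and $v_i$ are locally Lipschitz in $\mathbf p$.
Since $\|v_i\|\le v_{\max}$, the Picard--Lindel\"of theorem applies.
\end{proof}

\end{document}
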